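\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp Regret Bounds for Binary Sampling in Global Optimization of Univariate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the cumulative regret of minimizing a function on $[0,1]$ with $T$ exact evaluations. For objectives whose growth around every extremum is limited by a convex function $d$, Gokcesu and Gokcesu gave the bound $d(1)\log_2(3T)$ for binary sampling. We improve this in two ways. First, with a different score, the worst-case regret of binary sampling on a larger class is exactly $\sum_{i=0}^{T-2}d(2^{-i})\le 2d(1)$. This removes the logarithm for every convex $d$ and lowers the bound for $H$-smooth functions from $2.25H$ to $4H/3$. Second, we assume regularity at one global minimizer only. For objectives that are $L$-Lipschitz around that point, we prove that the minimax regret is
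$$\Big(\frac12+o(1)\Big)\frac{L\ln T}{\ln\ln T}.$$
A deterministic method with dyadic queries attains it without knowing $T$, and no randomized method does better. For a general positive convex $d$, regularity at the minimizer permits bounded regret if and only if $\int_0^1 d(w)w^{-2}\,\mathrm{d}w<\infty$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
When a system is tuned during operation, every poor trial has a cost. An optimizer should then be judged by the sum of its excess losses, which is its cumulative regret. Any guarantee needs some regularity of the objective. One may assume it everywhere, around every extremum, or only around a global minimizer.

For Lipschitz regularity, the three assumptions give the same worst-case order $1/T$ for the error of the best query, which suggests a cumulative regret of order $\log T$. We show that this order is correct for none of them. Bounded regret, recently proved under the first assumption, persists under the second. Under the third it is impossible, and the true order is $\log T/\log\log T$.

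\subsection{Related Works}
The classical method for Lipschitz objectives is due to Piyavskii \cite{piyavskii} and Shubert \cite{shubert}. It queries a minimizer of the lower envelope implied by the data. Evtushenko \cite{evtushenko} instead moves from left to right and jumps over excluded regions. Hansen et al.\ \cite{hansen} bound the number of evaluations that the Piyavskii--Shubert method needs for a given accuracy.

Regularity around a single optimizer is the standard assumption in optimistic optimization; see Munos \cite{munos}. Bouttier et al.\ \cite{bouttier} analyze the Piyavskii--Shubert method under it. Their separation property for the queries implies a cumulative regret of $O(L\log T)$. We know of no better upper bound in this setting, and of no lower bound that grows with $T$.

Our starting point is the binary sampling method of Gokcesu and Gokcesu \cite{source}, which queries only midpoints. Their bounds are $L\log_2(3T)$ for Lipschitz continuous functions, $2.25H$ for Lipschitz smooth functions, and $d(1)\log_2(3T)$ for a convex regularity $d$ at the extrema. In \cite{aaai}, the same authors obtain $2H$ (in the present normalization) for a Piyavskii--Shubert variant, and treat general regularities up to logarithmic factors.

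The closest recent work is by Ozaki and Liu \cite{ozaki}. They prove that the Piyavskii--Shubert method has regret at most $2L$ on globally $L$-Lipschitz univariate functions, by summing a pairwise inequality over adjacent queries. On that class we match their constant and do not improve it. We extend it to every convex regularity at the extrema, and we show that no algorithm can extend it to functions that are Lipschitz only around a minimizer.

Several of our tools are classical. Our score is the Piyavskii--Shubert lower bound when $d$ is linear, our sweeps follow \cite{evtushenko}, and Lemma~\ref{lem:sparse} is a discrete form of the rising sun lemma \cite{riesz}. Hiding a narrow optimum at a random place is a standard device for lower bounds \cite{malherbe,ozaki}. We use it to force the algorithm onto costly spikes, which are placed in the gaps of a fat Cantor set.

\subsection{Contributions and Organization}
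\begin{enumerate}
\item Section~\ref{sec:problem} defines the two regularity classes and the minimax regret.
\item Section~\ref{sec:methods} gives binary sampling a new score and introduces a layered version, which refines isolated regions faster than the others.
\item Section~\ref{sec:regret} determines the worst-case regret of the first method, bounds that of the second, and proves a lower bound for all randomized algorithms.
\item Section~\ref{sec:classes} derives the results for specific classes. The main ones are the exact minimax asymptotics (Theorem~\ref{thm:main}), the horizon-free bound for every convex regularity (Theorem~\ref{thm:convex}), and the criterion for bounded regret (Theorem~\ref{thm:dini}).
\end{enumerate}

\section{Problem Definition}\label{sec:problem}
Let $f:[0,1]\to\mathbb{R}$ be continuous with minimum value $f_*$, and put $\Delta(x)=f(x)-f_*$. At time $t$, an algorithm chooses $x_t$ using its earlier observations and receives $f(x_t)$. Points may be repeated. The cumulative regret is
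\begin{align*}
R_T=\sum_{t=1}^T\Delta(x_t).
\end{align*}
Regularity is measured by a known continuous convex function $d:[0,1]\to[0,\infty)$ with $d(0)=0$. It absorbs the constant $C$ of \cite{source}. Such a function is nondecreasing and satisfies
\begin{align}
d(v)+d(w)\le d(v+w),\qquad\text{in particular}\quad 2d(w/2)\le d(w).\label{eq:super}
\end{align}
We call $d$ \emph{positive} if $d(w)>0$ for all $w>0$.

\begin{definition}
The class $\cM(d)$ consists of the continuous functions that have a global minimizer $x_*$ with
\begin{align}
\Delta(x)\le d(|x-x_*|)\qquad\text{for all }x\in[0,1].\label{eq:onepoint}
\end{align}
\end{definition}

\begin{definition}
The class $\cE(d)$ consists of the $f\in\cM(d)$ that also satisfy $f(z)-f(x)\le d(|x-z|)$ for all $x$ and every local maximizer $z\in(0,1)$.
\end{definition}

The condition of \cite{source} is $|f(x)-f(z)|\le d(|x-z|)$ at every local extremum $z$. Every continuous function that satisfies it belongs to $\cE(d)$. For the larger class, we define the minimax regret
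\begin{align*}
V_T(d)=\inf\ \sup_{f\in\cM(d)}\mathbb{E}R_T,
\end{align*}
where the infimum is over randomized algorithms that know $d$ and $T$. We write $|U|$ for the Lebesgue measure of a set $U$.

\section{The Binary Sampling Methods}\label{sec:methods}
We describe one method for $\cE(d)$ and one for $\cM(d)$ with linear $d$. Both query only dyadic rationals.

\subsection{Algorithmic Framework}
The first method, which we call \emph{binary sampling}, uses the framework of \cite{source}.
\begin{enumerate}
\item Query $0$ and $1$.
\item Assign a score to each interval between adjacent queries.
\item \emph{Split} an interval of lowest score by querying its midpoint, with ties broken arbitrarily. Return to Step 2.
\end{enumerate}

\subsection{Determination of the Score}
We give the interval $[x_l,x_r]$ the score
\begin{align}
s=\tfrac12\big(f(x_l)+f(x_r)-d(x_r-x_l)\big).\label{eq:score}
\end{align}

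\begin{lemma}\label{lem:score}
Let $f\in\cM(d)$. If $[x_l,x_r]$ contains $x_*$ or is split, then $\Delta(x_l)+\Delta(x_r)\le d(x_r-x_l)$.
\end{lemma}
\begin{proof}
The claim is equivalent to $s\le f_*$. For an interval containing $x_*$, it follows from \eqref{eq:onepoint} and \eqref{eq:super}. Such an interval is always available, so the lowest score is at most $f_*$.
\end{proof}

\begin{remark}
The change of score is necessary. The score in \cite{source} is $\min(f(x_l),f(x_r))-d((x_r-x_l)/2)$. Take $d(w)=w^2$, $k\ge1$, $\epsilon=4^{-k-2}$ and
$$f(x)=\phi(x)/8+\epsilon(1-3x^2+2x^3),$$
where $\phi$ is $1$ on $[0,\frac12-\epsilon]$, is $0$ on $[\frac12,1]$, and is linear in between. This function is strictly decreasing, with $f(x)\le(1-x)^2$ and $f(0)-f(x)\le x^2$, so it satisfies the condition of \cite{source}.

The intervals $[\frac12-2^{-i},\frac12]$ with $1\le i\le k$ have original score at most $-3\epsilon$. Dyadic intervals shorter than $2^{-k}$ have original score at least $-\epsilon$. Hence those $k$ intervals are all split within $2^{k+1}+1$ queries, at a total cost of at least $k/8$. The horizon-free bound of \cite[Theorem 3]{source} therefore does not hold under the extremum condition alone. The example does not affect the statements of \cite{source} for Lipschitz continuous or smooth functions.
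\end{remark}

\subsection{Layered Sampling}
The second method is for $d(w)=Lw$. After dividing the observations by $L$, we take $L=1$.

Let $m$ be the smallest value observed so far, and call $m-f_*$ the \emph{error}. A point $y\in[0,1]$ is \emph{live} if
$$|x-y|\ge f(x)-m\qquad\text{for every past query }x.$$
The live set is closed and can only shrink. By \eqref{eq:onepoint}, it always contains $x_*$.

For $h\in\{1,\frac12,\frac14,\dots\}$, an \emph{$h$-cell} is an interval $[(i-1)h,ih]\subset[0,1]$ with integer $i$. To \emph{sweep} a union of $h$-cells with mesh $h$, visit these cells from left to right. Query the right endpoint of each cell that contains a live point at the time of its visit.

Let $b_j$ be the smallest power of two that is at least $\max\{2,\ j/\ln^2(j+8)\}$. This sequence is nondecreasing. Put $h_1=1$ and $h_{j+1}=h_j/b_j^2$. \emph{Layered sampling} queries $x=1$ and then performs the following rounds for $j=1,2,\dots$
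\begin{enumerate}
\item Let $U_j$ be the union of the $h_j$-cells that contain a live point.
\item Divide $U_j$ into $(h_j/b_j)$-cells. Such a cell, with right endpoint $x$, is \emph{dense} if
\begin{align}
|U_j\cap[x,y]|\ge (y-x)/b_j\qquad\text{for all }y\in[x,1],\label{eq:dense}
\end{align}
and \emph{sparse} otherwise. Let $D_j$ and $S_j$ be the unions of the dense and of the sparse cells.
\item Sweep $D_j$ with mesh $h_j/b_j$. Then sweep $S_j$ with mesh $h_{j+1}$. Then sweep $D_j$ with mesh $h_{j+1}$.
\item Query the best point found so far $1/h_j$ times.
\end{enumerate}
Since a dense cell is contained in $U_j$, inequality \eqref{eq:dense} holds for every $x\in D_j$.

The two kinds of cells are treated differently for the following reason. A large value in a dense cell eliminates a proportional part of $U_j$, which limits the total of such values over the whole run. A large value in a sparse cell may eliminate almost nothing. However, there are few sparse cells, so we can afford to refine them by the factor $b_j^2$ at once.

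\begin{lemma}\label{lem:sparse}
We have $|S_j|\le 2/b_j$.
\end{lemma}
\begin{proof}
Let $p_1$ be the smallest right endpoint of a sparse cell. Given $p_i$, choose $y_i\in(p_i,1]$ with $|U_j\cap[p_i,y_i]|<(y_i-p_i)/b_j$. Let $p_{i+1}$ be the smallest right endpoint of a sparse cell that exceeds $y_i$, if there is one. The intervals $[p_i,y_i]$ are disjoint.

A sparse cell that does not end at any $p_i$ lies in some $U_j\cap[p_i,y_i]$. These cells have total length at most $1/b_j$. No $[p_i,y_i]$ is contained in $U_j$, so the cells that end at $p_1,p_2,\dots$ lie in different $h_j$-cells. Their total length is thus at most $(1/h_j)(h_j/b_j)=1/b_j$.
\end{proof}

\section{General Cumulative Regret Analysis}\label{sec:regret}
\subsection{Regret of Binary Sampling}
Fix $T\ge2$. The intervals created by the first $T$ queries form a finite binary tree. Let $\Sigma(I)$ be the total regret of the queries in the closed interval $I$, including its endpoints. We first bound the regret of a single subtree.

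\begin{lemma}\label{lem:subtree}
Let $f\in\cE(d)$. Every split interval $I$ of length $w$ satisfies $\Sigma(I)\le2d(w)$.
\end{lemma}
\begin{proof}
We use induction from the bottom of the tree. Write $I=[x_l,x_r]$. If both halves are split, then $\Sigma(I)\le4d(w/2)\le2d(w)$.

If exactly one half is split, the only query of $I$ outside that half is an endpoint of $I$. Lemma~\ref{lem:score} gives $\Sigma(I)\le2d(w/2)+d(w)\le2d(w)$.

If neither half is split, the endpoints cost at most $d(w)$ together, so it suffices to show $\max_I\Delta\le d(w)$. This is clear if the maximum is attained at an endpoint. Otherwise it is attained at a local maximizer $z\in(x_l,x_r)$, and
\begin{equation*}
2\Delta(z)\le\Delta(x_l)+d(z-x_l)+\Delta(x_r)+d(x_r-z)\le2d(w).\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:binary}
For $f\in\cE(d)$ and $T\ge2$, binary sampling satisfies
$$R_T\le\sum_{i=0}^{T-2}d(2^{-i}).$$
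If $d$ is positive, equality holds for $f=d$, which belongs to $\cE(d)$.
\end{lemma}
\begin{proof}
Follow a path $[0,1]=I_0\supset I_1\supset\dots\supset I_a$ of intervals containing $x_*$ from the root to a leaf. Then $a\le T-2$, and $\Sigma(I_a)\le d(2^{-a})$ by Lemma~\ref{lem:score}.

Consider the queries in $I_i\setminus I_{i+1}$ for $i<a$. If the other half of $I_i$ is split, they cost at most $2d(2^{-i-1})\le d(2^{-i})$ by Lemma~\ref{lem:subtree}. Otherwise they consist of one endpoint of $I_i$, which also costs at most $d(2^{-i})$. Summing over $i$ gives the bound.

A positive $d$ is strictly increasing, so $d\in\cE(d)$. For $f=d$, the interval $[0,w]$ has score $0$, and $[w,2w]$ has score $d(2w)/2>0$. The queries are therefore $0,1,\frac12,\dots,2^{-(T-2)}$.
\end{proof}

\begin{remark}
The corresponding sum in \cite[Lemma 3]{source} has the terms $2^id(2^{-i})$. The factor $2^i$ disappears because each subtree off the path to $x_*$ is charged as a whole.
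\end{remark}

\subsection{Regret of Layered Sampling}\label{sec:layered}
In this subsection we assume only $0\le\Delta(x)\le|x-x_*|$. Continuity is not used.

\begin{lemma}\label{lem:elim}
Let $g_j$ be the error at the start of round $j$.
\begin{enumerate}
\item[(a)] We have $U_{j+1}\subset U_j$ and $g_j\le h_j$. The right endpoint of every $h_j$-cell of $U_j$ is queried before round $j$.
\item[(b)] If $x$ is queried by the end of round $j$ and $y\in U_{j+2}$, then $|x-y|\ge\Delta(x)-2h_{j+2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An $h_{j+1}$-cell of $U_{j+1}$ contains a point that is live throughout round $j$. The cell therefore lies in $U_j$, and its right endpoint is queried in the second or third sweep of that round. For $U_1$, the initial query plays this role. Applying this to a cell containing $x_*$ gives $g_j\le h_j$.

For (b), take a point $y'$ within $h_{j+2}$ of $y$ that is live at the start of round $j+2$. Then $|x-y'|\ge\Delta(x)-g_{j+2}\ge\Delta(x)-h_{j+2}$.
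\end{proof}

Consider a sweep that starts with error $g$. Define the \emph{excess} of its query $x$ as $e(x)=\max\{\Delta(x)-g,0\}$, so that
\begin{align}
\Delta(x)\le g+e(x).\label{eq:split}
\end{align}
Call the query \emph{regular} if $x+e(x)\le1$, and \emph{irregular} otherwise.

\begin{lemma}\label{lem:sweep}
Within one sweep, the intervals $(x,x+e(x))$ of the regular queries are disjoint. Over the entire run, the irregular queries have total excess at most $3$.
\end{lemma}
\begin{proof}
After $x$ is queried, every live point is at distance at least $e(x)$ from it. If $x'$ is the next query of the sweep, then $[x,x']$ contains a live point, so $x'\ge x+e(x)$. This proves the first claim. It also shows that an irregular query is the last of its sweep.

Before an irregular query $x$ in a sweep with mesh $h$, the largest live point is at least $x-h$. Afterwards it is at most $x-e(x)$. So $e(x)$ is at most $h$ plus the decrease of the largest live point. These decreases sum to at most $1$. The meshes of all sweeps sum to at most $3\sum_jh_j/b_j\le\frac32\sum_{j\ge1}4^{1-j}=2$.
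\end{proof}

\begin{lemma}\label{lem:round}
Put $u_j=|U_j|>0$ and $\mu_j=u_j-u_{j+2}$. Apart from the excesses of irregular queries, the regret of round $j$ is at most
$$1+4b_j\mu_j+\mu_j\min\Big\{b_j^2,\frac{2b_j}{u_j}\Big\}+\frac{10}{b_j^2}.$$
\end{lemma}
\begin{proof}
Write $b=b_j$ and $\eta=h_{j+2}$, so that $\eta\le h_{j+1}/b^2=h_j/b^4$. Let $N_1,N_2,N_3$ be the numbers of queries in the three sweeps. We bound the two terms of \eqref{eq:split} separately.

\emph{Excesses.} By Lemma~\ref{lem:sweep}, the regular queries of the second sweep have total excess at most $1$.

For a regular query $x$ of the first or third sweep, put $v(x)=\max\{e(x)-2\eta,0\}$. The interval $(x,x+v(x))$ misses $U_{j+2}$ by Lemma~\ref{lem:elim}(b). By \eqref{eq:dense}, it meets $U_j$ in measure at least $v(x)/b$. These intervals are disjoint within a sweep, so $\sum v(x)\le b\mu_j$ for each of the two sweeps. A sweep has at most $1/h_{j+1}$ queries. Hence the regular excesses of the round total at most
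\begin{align}
1+2\big(b\mu_j+2/b^2\big).\label{eq:excess}
\end{align}

\emph{Errors in the first two sweeps.} Each of the $u_j/h_j$ cells of $U_j$ has a previously queried right endpoint, whose regret is at least $g_j$. Since $g_j\le h_j$, Lemma~\ref{lem:elim}(b) shows that each cell has measure at least $g_j-2\eta$ outside $U_{j+2}$. Thus $(u_j/h_j)(g_j-2\eta)\le\mu_j$, which gives
$$\frac{g_j}{h_j}\le\frac{\mu_j}{u_j}+\frac2{b^4}.$$
Both sweeps start with error at most $g_j$. We have $N_1\le bu_j/h_j$, and Lemma~\ref{lem:sparse} gives $N_2\le b^2\min\{u_j,2/b\}/h_j$. Therefore
\begin{align}
(N_1+N_2)g_j\le b\mu_j+\mu_j\min\{b^2,2b/u_j\}+6/b^3.\label{eq:err12}
\end{align}

\emph{Error in the third sweep.} Let this sweep start with error $g'$. One of the first two sweeps queried the right endpoint of a cell containing $x_*$, so $g'\le h_j/b$. Every query of the first sweep has regret at least $g'$. The preceding argument, applied to the $N_1$ cells queried in that sweep, gives $N_1(g'-2\eta)\le\mu_j$. Because the live set only shrinks, every cell queried in the third sweep lies in one of these cells. So $N_3\le bN_1$, and
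\begin{align}
N_3g'\le b\mu_j+2b\eta N_1\le b\mu_j+2/b^2.\label{eq:err3}
\end{align}

Finally, Step 4 costs $g_{j+1}/h_j\le1/b^2$. Add this to \eqref{eq:excess}, \eqref{eq:err12} and \eqref{eq:err3}, and use $b\ge2$.
\end{proof}

\begin{lemma}\label{lem:layered}
The regret of layered sampling up to the end of round $J\ge2$ is at most $J+O(J/\ln J)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Let $B=b_J$. The intervals $(u_{j+2},u_j]$ have lengths $\mu_j$ and cover each point of $(0,1]$ at most twice. Hence $\sum_j\mu_j\le2$. Since $\min\{B^2,2B/u\}$ is nonincreasing in $u$, we also have
$$\sum_{j\le J}\mu_j\min\Big\{B^2,\frac{2B}{u_j}\Big\}\le2\int_0^1\min\Big\{B^2,\frac{2B}u\Big\}\mathrm{d}u=4B\Big(1+\ln\frac B2\Big).$$
The initial query costs at most $1$. By Lemmas~\ref{lem:sweep} and \ref{lem:round}, the regret is at most
$$J+4+12B+4B\ln B+10\sum_{j\ge1}b_j^{-2}.$$
The series converges, and $B\ln B=O(J/\ln J)$.
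\end{proof}

\subsection{A Lower Bound for All Algorithms}
\begin{lemma}\label{lem:lower}
Let $n\ge3$ and $k\ge1$ be integers, and let $\rho>0$. For $1\le i\le k$, let $P_i$ be a positive multiple of $n^i$, and let $\tau_i\le T$ be a positive integer. Suppose that
\begin{align}
\tau_i\,d\Big(\frac1{2nkP_i}\Big)\ge n\rho\quad\text{for all }i,\qquad P_{i'}\ge4n\tau_i\quad\text{for all }i'<i.\label{eq:hyp}
\end{align}
Then
$$V_T(d)\ge\min\Big\{\rho,\ \Big(1-\frac2n\Big)\sum_{i=1}^k(n-1)n^{i-1}\,d\Big(\frac{1-1/n}{n^i}\Big)\Big\}.$$
\end{lemma}
\begin{proof}
Fix an algorithm whose worst-case expected regret on $\cM(d)$ is $R<\rho$. We show that $R$ is at least the second term.

\emph{Blocks and gaps.} Put $\delta=1/(nk)$ and $\ell_i=((1-\delta)/n)^i$. For $0\le i\le k$, we have $\ell_i\ge(1-1/n)n^{-i}$. The block of depth $0$ is $[0,1]$. For $1\le i\le k$, divide each block of depth $i-1$ into $n$ closed \emph{blocks} of depth $i$ and length $\ell_i$, separated by $n-1$ equal open \emph{gaps} of depth $i$. There are $(n-1)n^{i-1}$ gaps of depth $i$, each of length $\delta\ell_{i-1}/(n-1)\ge\delta n^{-i}$.

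Say that a gap $G'$ of depth $i'$ \emph{covers} a gap $G$ if $G$ lies in one of the two blocks of depth $i'$ adjacent to $G'$. Then $G'$ covers only deeper gaps, and it covers the fraction $2n^{-i'}$ of the gaps of each depth $i>i'$. Every gap $G\ne G'$ that it does not cover is at distance at least $\ell_{i'}$ from $G'$.

Divide each gap of depth $i$ into $M_i=P_i/n^i$ equal open \emph{slots}. Their width $w_i$ is at least $\delta/P_i$. With $\epsilon_i=d(w_i/2)$, condition \eqref{eq:hyp} gives $\tau_i\epsilon_i\ge n\rho$.

\emph{The objectives.} In each gap $G$, choose a slot $\sigma(G)$ uniformly and independently. Let $F$ equal $d(\ell_i)$ on each chosen slot of depth $i$, and $0$ elsewhere. We call these plateaus \emph{spikes}. A gap of depth $i$ is at distance at least $\ell_i$ from $0$, so $F$ satisfies \eqref{eq:onepoint} with $x_*=0$.

For a gap $G$ of depth $i$, let $c$ be the center of $\sigma(G)$. Obtain $F_G$ from $F$ by deleting the spikes of all gaps that cover $G$, and by setting $F_G(x)=d(|x-c|)-\epsilon_i$ on $\sigma(G)$. Then $F_G$ satisfies \eqref{eq:onepoint} with $x_*=c$. Indeed, equality holds on $\sigma(G)$. Outside $\sigma(G)$ and the remaining spikes, the regret is $\epsilon_i\le d(|x-c|)$. On a remaining spike of depth $i'$, it is
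$$d(\ell_{i'})+d(w_i/2)\le d(\ell_{i'}+w_i/2)\le d(|x-c|).$$

Although $F$ and $F_G$ have jumps, the expected regret on each of them is at most $R$. To see this, replace the indicator of each spike $\sigma$ by $\min\{1,q\operatorname{dist}(x,\sigma^c)\}$. This gives members of $\cM(d)$ with the same minimum value. At each fixed point, they equal the original function for all large $q$. For fixed internal randomness, the first $T$ queries and answers are thus unchanged for large $q$, and Fatou's lemma gives the claim.

\emph{Each chosen slot must be examined.} Run the algorithm on the random function $F$. Let $p_G(\tau)$ be the probability that $\sigma(G)$ is queried in the first $\tau$ steps. Let $G$ have depth $i$. Suppose that the first $\tau_i$ queries miss $\sigma(G)$ and the chosen slots of all gaps that cover $G$. With the same internal randomness, the run on $F_G$ makes the same $\tau_i$ queries, and its regret is at least $\tau_i\epsilon_i\ge n\rho$. By Markov's inequality, this event has probability at most $1/n$. Hence
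\begin{align}
p_G(\tau_i)\ge1-\frac1n-\sum_{G'\text{ covers }G}p_{G'}(\tau_i).\label{eq:must}
\end{align}

\emph{The covering spikes are rarely found by then.} Let $G'$ have depth $i'$, and let $\nu_{G'}(\tau)$ be the expected number of queries in $G'$ during the first $\tau$ steps. We claim that
\begin{align}
p_{G'}(\tau)\le2\nu_{G'}(\tau)/M_{i'}.\label{eq:hidden}
\end{align}
Condition on the internal randomness and on the slots chosen in all other gaps. Suppose that the run on $F$ with the spike of $G'$ deleted visits $v$ distinct slots of $G'$ in $\tau$ steps. The true run makes the same queries up to and including the first one in $\sigma(G')$. So the conditional probability of hitting $\sigma(G')$ is $v/M_{i'}$. If $\sigma(G')$ is the $a$-th visited slot, the true run makes at least $a$ queries in $G'$. If it is not visited, the true run makes at least $v$. The conditional mean number of queries in $G'$ is therefore at least $v/2$, which proves \eqref{eq:hidden}.

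\emph{Summation.} Average \eqref{eq:must} over the gaps $G$ of depth $i$. By \eqref{eq:hidden}, the average of the subtracted sum is at most
$$\sum_{i'<i}\ \sum_{G'\text{ of depth }i'}2n^{-i'}\,\frac{2\nu_{G'}(\tau_i)}{M_{i'}}=\sum_{i'<i}\ \sum_{G'\text{ of depth }i'}\frac{4\nu_{G'}(\tau_i)}{P_{i'}}\le\frac1n.$$
The last step uses \eqref{eq:hyp} and $\sum_{G'}\nu_{G'}(\tau_i)\le\tau_i$, which holds because the gaps are disjoint. In expectation, the algorithm thus hits at least the fraction $1-2/n$ of the spikes of every depth by time $T$. Each spike of depth $i$ costs $d(\ell_i)$, and summing over $i$ completes the proof.
\end{proof}

\section{Results for Various Function Classes}\label{sec:classes}
\subsection{Lipschitz Continuous Functions}
Let $d(w)=Lw$. Then $\cM(d)$ is the class of continuous functions that are $L$-Lipschitz around a minimizer. We determine its minimax regret, including the leading constant.

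\begin{theorem}\label{thm:main}
For $d(w)=Lw$, as $T\to\infty$,
$$V_T(d)=\Big(\frac12+o(1)\Big)\frac{L\ln T}{\ln\ln T}.$$
Layered sampling, which is deterministic and does not use $T$, attains this bound uniformly over $\cM(d)$.
\end{theorem}
\begin{proof}
By scaling, take $L=1$. If query $T$ of layered sampling belongs to round $J\ge3$, then Step 4 of round $J-1$ has been completed. Hence
$$\ln T\ge\ln\frac1{h_{J-1}}=2\sum_{j\le J-2}\ln b_j\ge2\ln\big((J-2)!\big)-4J\ln\ln(J+8)=(2-o(1))J\ln J.$$
This gives $J\le(\frac12+o(1))\ln T/\ln\ln T$, and Lemma~\ref{lem:layered} yields the upper bound.

For the lower bound, apply Lemma~\ref{lem:lower} with
$$\rho=k,\qquad Q=8n^3k^2,\qquad P_i=n^kQ^{k-i},\qquad \tau_i=2n^2k^2P_i.$$
Condition \eqref{eq:hyp} holds, since $\tau_i/(2nkP_i)=nk$ and $P_{i-1}=4n\tau_i$. Also, $\tau_i\le(nQ)^k$. Therefore
$$V_T(d)\ge\Big(1-\frac2n\Big)\Big(1-\frac1n\Big)^2k\ge\Big(1-\frac4n\Big)k\qquad\text{whenever }T\ge(8n^4k^2)^k.$$
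For large $T$, take $n=\lceil\ln\ln T\rceil$ and $k=\lfloor\ln T/\ln(8n^4\ln^2T)\rfloor$. The requirement on $T$ holds because $k\le\ln T$. Moreover, $n\to\infty$ and $k=(\frac12-o(1))\ln T/\ln\ln T$.
\end{proof}

The class $\cE(d)$ contains all globally $L$-Lipschitz functions, as well as functions with arbitrarily steep monotone parts. On this class the regret stays bounded.

\begin{theorem}\label{thm:lip}
For $d(w)=Lw$ and $T\ge2$, the worst-case regret of binary sampling is exactly $2L(1-2^{1-T})$, both on $\cE(d)$ and on the $L$-Lipschitz functions.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:binary}. The extremal function $Lx$ is $L$-Lipschitz.
\end{proof}

It is not necessary to know which of the two classes contains the objective.

\begin{corollary}
For $d(w)=Lw$, a single deterministic algorithm has regret at most $2L$ on $\cE(d)$ and attains the bound of Theorem~\ref{thm:main} on $\cM(d)$.
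\end{corollary}
\begin{proof}
Run binary sampling until the first time $t$ at which $\sum_{s\le t}(f(x_s)-\min_{s'\le t}f(x_{s'}))>2L$. Then start layered sampling afresh. On $\cE(d)$, the switch never occurs.

Suppose that it occurs for some $f\in\cM(d)$, and let $g\le L$ be the error after $t-1$ queries. By Lemma~\ref{lem:score}, every interval split until then has length at least $2g/L$. These queries are thus at least $g/L$ apart, which gives $(t-1)g\le2L$. Hence $R_{t-1}\le4L$ and $R_t\le5L$.
\end{proof}

\subsection{Lipschitz Smooth Functions}
Following \cite{source}, we call $f$ $H$-smooth if $|f'(x)-f'(y)|\le2H|x-y|$. We assume that $f'$ vanishes at some global minimizer. This is automatic for an interior minimizer, and it is implicit in \cite{source,aaai}. Without such an assumption, steep affine functions rule out any bound in terms of $H$.

\begin{theorem}
On these functions, the worst-case regret of binary sampling with $d(w)=Hw^2$ is exactly $\frac43H(1-4^{1-T})$ for $T\ge2$.
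\end{theorem}
\begin{proof}
If $f'(z)=0$, then $|f(x)-f(z)|\le H(x-z)^2$. Hence $f\in\cE(d)$, and Lemma~\ref{lem:binary} applies. The extremal function $Hx^2$ belongs to the class.
\end{proof}

This improves both the bound $2.25H$ of \cite{source} and the bound $2H$ for the Piyavskii--Shubert variant of \cite{aaai}.

\subsection{Polynomial Extension}
\begin{theorem}
For $d(w)=Kw^p$ with $p\ge1$ and $f\in\cE(d)$, binary sampling satisfies
$$R_T\le\frac K{1-2^{-p}}\le2K.$$
The first bound is the limit of its worst-case regret as $T\to\infty$.
\end{theorem}
\begin{proof}
Sum the geometric series in Lemma~\ref{lem:binary}.
\end{proof}

In contrast, the horizon-free bounds stated in \cite{source,aaai} diverge as $p$ decreases to $1$.

\subsection{Convex Extension}
We now allow any $d$ as in Section~\ref{sec:problem}. The following result replaces the bound $d(1)\log_2(3T)$ of \cite[Theorem 4]{source}.

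\begin{theorem}\label{thm:convex}
For every $f\in\cE(d)$ and every $T$, binary sampling satisfies $R_T\le2d(1)$.
\end{theorem}
\begin{proof}
Use $d(2^{-i})\le2^{-i}d(1)$ in Lemma~\ref{lem:binary}.
\end{proof}

For the class $\cM(d)$, we need a standard packing argument; compare \cite{bouttier}.

\begin{lemma}\label{lem:pack}
Let $f\in\cM(d)$, and let $\psi\ge d$ be nondecreasing. Suppose that $y_1,\dots,y_N\in[0,1]$ satisfy $\Delta(y_s)\le\psi(|y_t-y_s|)$ for all $s<t$. Then the $j$-th largest of their regrets is at most $\psi(1/j)$.
\end{lemma}
\begin{proof}
By \eqref{eq:onepoint}, the hypothesis still holds after appending $y_{N+1}=x_*$. Among $y_{N+1}$ and the $j$ original points of largest regret, two are within $1/j$ of each other. The earlier of the two has regret at most $\psi(1/j)$.
\end{proof}

For $T\ge16$, define
$$a_i=2^id(2^{-i}),\qquad A(k)=\sum_{i=0}^ka_i,\qquad k_T=\Big\lceil\frac{\ln T}{\ln\ln T}\Big\rceil.$$
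By \eqref{eq:super}, the sequence $a_i$ is nonincreasing. The general bound in \cite[Lemma 3]{source} has order $A(\lfloor\log_2T\rfloor)$. We show that $k_T$ terms suffice, even under the weaker assumption.

\begin{theorem}\label{thm:dini}
Let $d$ be positive.
\begin{enumerate}
\item[(a)] For $T\ge16$, we have $V_T(d)\le cA(k_T)$ with an absolute constant $c$.
\item[(b)] $V_T(d)$ is bounded in $T$ if and only if $\int_0^1d(w)w^{-2}\,\mathrm{d}w<\infty$.
\item[(c)] If $d(w)\ge c'w/\ln^\beta(e/w)$ for some $c'>0$ and $\beta\ge0$, then $V_T(d)=\Theta(A(k_T))$, with constants depending on $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $k=k_T$ and $h=2^{-k}$, and set $d(w)=d(1)$ for $w>1$. The algorithm has two phases and is stopped at time $T$.

The first phase consists of $2^k$ Piyavskii--Shubert steps: $x_1$ is arbitrary, and $x_t$ minimizes $\max_{s<t}[f(x_s)-d(|x-x_s|)]$ over $x$. This expression is at most $f_*$ at $x_*$, so $\Delta(x_s)\le d(|x_t-x_s|)$ for $s<t$. By Lemma~\ref{lem:pack}, the phase costs at most $\sum_{j\le2^k}d(1/j)\le A(k)$, and its best value $m_0$ is at most $f_*+d(h)$. Put $\lambda=m_0+d(h)$.

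The second phase simulates layered sampling with $L=2a_k$. Call a query of this phase \emph{high} if its value exceeds $\lambda$. A request for the point $x$ is \emph{refused} if some earlier high query $x'$ satisfies
\begin{align}
f(x')-m_0>d(|x-x'|+h),\label{eq:refuse}
\end{align}
unless $x$ has already been granted and $f(x)\le\lambda$. On a refusal, we query the best point of the first phase and answer $\lambda$. Otherwise the request is \emph{granted}: we query $x$ and answer $\min\{f(x),\lambda\}$.

A point that is refused once is always refused, and repeated requests receive equal answers. The answers therefore define a function $\tilde f$, which we extend by $\min\{f,\lambda\}$ to the points never requested. By \eqref{eq:onepoint}, condition \eqref{eq:refuse} is impossible when $|x-x_*|\le h$. For such $x$, convexity gives $\tilde f(x)\le f(x)\le f_*+a_k|x-x_*|$. For all other $x$, we have $\tilde f(x)\le\lambda\le f_*+2a_kh$. Thus
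$$f_*\le\tilde f(x)\le f_*+2a_k|x-x_*|\qquad\text{for all }x.$$
The upper bound in Theorem~\ref{thm:main} does not use continuity. So the simulated regret on $\tilde f$ is at most $c_0ka_k\le c_0A(k)$, for an absolute constant $c_0$.

The true regret of a step exceeds its simulated regret only at high queries. Each of these has simulated regret at least $d(h)=a_kh$, so their number $N$ is at most $c_0k2^k$. Since \eqref{eq:refuse} fails for each of them, they satisfy Lemma~\ref{lem:pack} with $\psi(w)=2d(w+h)$. Their total regret is therefore at most
$$2\sum_{j\le2^k}d(2/j)+2Nd(2h)\le6A(k)+4c_0ka_{k-1}\le(6+4c_0)A(k).$$

(b) Since $d$ is monotone, the integral is finite exactly when $\sum_ia_i<\infty$. In that case, (a) gives boundedness. For the converse, apply Lemma~\ref{lem:lower} with $n=4$ and $\rho=kd(1)$. Whenever its hypotheses hold, we obtain
\begin{align}
V_T(d)\ge\frac38\sum_{i=1}^k4^id(2^{-2i-1})=\frac3{16}\sum_{i=1}^ka_{2i+1}\ge\frac3{32}\sum_{i=3}^{2k+2}a_i.\label{eq:general}
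\end{align}
As $d$ is positive, for any $k$ we can satisfy \eqref{eq:hyp} by choosing $P_k,\tau_k,P_{k-1},\tau_{k-1},\dots$ large enough, in this order. So \eqref{eq:general} holds for all large $T$, and $V_T(d)$ is unbounded if $\sum_ia_i=\infty$.

(c) Fix an integer $\gamma>\beta+2$. Keep $n=4$ and $\rho=kd(1)$, and take
$$k=\lfloor k_T/(2\gamma)\rfloor,\qquad Q=k^\gamma,\qquad P_i=4^kQ^{k-i},\qquad\tau_i=P_iQ/16.$$
For large $T$, we have $\tau_i\le(4k^\gamma)^k\le T$ and $P_{i-1}=16\tau_i$. Since $\ln(8ekP_i)=O(k\ln k)$, we also have
$$\tau_i\,d\Big(\frac1{8kP_i}\Big)\ge\frac{c'k^{\gamma-1}}{128\ln^\beta(8ekP_i)}\ge4kd(1)$$
for large $T$. Hence \eqref{eq:general} holds. The $a_i$ are positive and nonincreasing, and $k=\Theta(k_T)$, so its right side is $\Omega(A(k_T))$. Part (a) gives the matching upper bound.
\end{proof}

For example, let $d(w)=w/\ln^\beta(e/w)$. The minimax regret on $\cM(d)$ has order $(\ln T/\ln\ln T)^{1-\beta}$ for $0\le\beta<1$, has order $\ln\ln T$ for $\beta=1$, and is bounded for $\beta>1$. On $\cE(d)$, binary sampling has regret at most $2$ in all three cases.

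\begin{thebibliography}{11}
\bibitem{piyavskii}
S.~Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~12, no.~4, pp.~57--67, 1972.

\bibitem{shubert}
B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM Journal on Numerical Analysis}, vol.~9, no.~3, pp.~379--388, 1972.

\bibitem{evtushenko}
Y.~G. Evtushenko, ``Numerical methods for finding global extrema (case of a non-uniform mesh),'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~11, no.~6, pp.~38--54, 1971.

\bibitem{hansen}
P.~Hansen, B.~Jaumard, and S.-H. Lu, ``On the number of iterations of Piyavskii's global optimization algorithm,'' \emph{Mathematics of Operations Research}, vol.~16, no.~2, pp.~334--350, 1991.

\bibitem{munos}
R.~Munos, ``Optimistic optimization of a deterministic function without the knowledge of its smoothness,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

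\bibitem{bouttier}
C.~Bouttier, T.~Cesari, M.~Ducoffe, and S.~Gerchinovitz, ``Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization,'' arXiv:2002.02390, 2020.

\bibitem{source}
K.~Gokcesu and H.~Gokcesu, ``Low regret binary sampling method for efficient global optimization of univariate functions,'' arXiv:2201.07164, 2022.

\bibitem{aaai}
K.~Gokcesu and H.~Gokcesu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm and its variants for global optimization,'' in \emph{AAAI Conference on Artificial Intelligence}, 2024; arXiv:2108.10859.

\bibitem{ozaki}
Y.~Ozaki and C.~Liu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits,'' arXiv:2611.40477, 2026.

\bibitem{riesz}
F.~Riesz, ``Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood,'' \emph{Journal of the London Mathematical Society}, vol.~7, pp.~10--13, 1932.

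\bibitem{malherbe}
C.~Malherbe and N.~Vayatis, ``Global optimization of Lipschitz functions,'' in \emph{International Conference on Machine Learning}, 2017, pp.~2314--2323.
\end{thebibliography}
\end{document}
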